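\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\erre{\mathbb{R}}
\def\dn{\partial_{\bf n}}
\def\dt{\partial_t}
\def\dtt{\partial_{tt}}
\def\phi{\varphi}
\def\eps{\varepsilon}
\def\J{{\cal J}}
\def\S{{\cal S}}
\def\N{{\cal N}}
\def\R{{\cal R}}
\def\Y{{\cal Y}}
\def\M{{\cal M}}
\def\Uad{{\cal U}_{\rm ad}}
\def\iO{\int_\Omega}
\def\iQ{\int_Q}
\def\tn#1{|\!|\!|#1|\!|\!|}
\def\proof{\noindent{\em Proof.} \,}
\def\qed{\hfill$\square$\medskip}
\def\step#1{\medskip\noindent\underline{\sc #1}\quad}

\title{Strict complementarity and deep quench selection of optimal controls
for a Cahn--Hilliard system with thermal memory and rough initial
thermal displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
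\maketitle

\begin{abstract}
\noindent
We consider, in two and three dimensions, the optimal control by a heat source of
a nonisothermal Cahn--Hilliard system with double obstacle potential and
Green--Naghdi heat flux, and its deep quench approximation by logarithmic
potentials of size $\alpha$. The initial thermal displacement is assumed to be
{\em rough}: it can be close to an $H^2$ function only on a small set. This holds
for a prevalent set of data in $H^1$, but for no smooth datum. Thermal memory
preserves the roughness, and we show that this enforces a quantitative form of
strict complementarity for {\em every} square integrable control. It follows that
the deep quench states converge with the sharp order $\alpha$, and that every
optimal control has an adjoint state which solves the adjoint equation in the
diffuse interface and vanishes almost everywhere in the pure phases. If these
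adjoint states are unique, as they are when the control constraints are inactive,
we find the first-order term of the optimal cost. We then prove that limits of
deep quench optimal controls minimize an explicit logarithmic functional among all
optimal controls, and we give an example of an optimal control that is not such a
limit. No regularity of the free boundary and no second-order condition is
assumed. For smooth data, strict complementarity and the order $\alpha$ of the
optimal cost can both fail.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\erre^d$, $d\in\{2,3\}$, be a bounded domain with smooth
boundary $\Gamma$, let $T>0$, and write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$,
$\Sigma:=\Gamma\times(0,T)$. The {\em state system} consists of the equations
\begin{align}
&\dt\phi-\Delta\mu+\gamma\phi=f\quad\mbox{in }Q,\label{e1}\\
&\mu=-\Delta\phi+\xi+F'(\phi)+a-b\dt w\quad\mbox{in }Q,\label{e2}\\
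&\dtt w-\Delta(\kappa_1\dt w+\kappa_2w)+\lambda\dt\phi=u\quad\mbox{in }Q,\label{e3}\\
&\dn\phi=\dn\mu=\dn(\kappa_1\dt w+\kappa_2w)=0\quad\mbox{on }\Sigma,\label{e4}\\
&\phi(0)=\phi_0,\quad w(0)=w_0,\quad\dt w(0)=w_1\quad\mbox{in }\Omega,\label{e5}
\end{align}
and of one of the two constitutive laws
\begin{equation}\label{e6}
\xi\in\partial I_{[-1,1]}(\phi)\quad(\alpha=0),\qquad
\xi=\alpha h'(\phi)=\alpha\ln\frac{1+\phi}{1-\phi}\quad(0<\alpha\le1).
\end{equation}
Here, $I_{[-1,1]}$ is the indicator function of $[-1,1]$, and
$h(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)$. The {\em cost functional} is
\begin{align}
\J((\phi,w),u):={}&\frac{\beta_1}2\iQ|\phi-\phi_Q|^2
+\frac{\beta_2}2\iO|\phi(T)-\phi_\Omega|^2\nonumber\\
&+\frac{\beta_3}2\iQ|w-w_Q|^2+\frac{\beta_4}2\iO|w(T)-w_\Omega|^2\nonumber\\
&+\frac{\beta_5}2\iQ|\dt w-w_Q'|^2+\frac{\beta_6}2\iO|\dt w(T)-w_\Omega'|^2
+\frac\nu2\iQ|u|^2.\label{cost}
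\end{align}
The main example of a set of admissible controls is, with bounds in $L^\infty(Q)$,
\begin{equation}\label{box}
\Uad=\{u\in L^2(Q):\ u_{\min}\le u\le u_{\max}\ \mbox{ a.e. in }Q\}.
\end{equation}
For $\alpha\in[0,1]$, we consider the following problem, whose optimal value is
denoted by $m_\alpha$:

\medskip\noindent
{\bf(P$_\alpha$)}\quad Minimize \eqref{cost} subject to
\eqref{e1}--\eqref{e6} and $u\in\Uad$.

\medskip
The unknowns are the order parameter $\phi$, the chemical potential $\mu$, and the
thermal displacement $w$, whose time derivative is the temperature. The term
$\kappa_2w$ in the Green--Naghdi flux \cite{GN} gives the material a thermal
memory. The case $\alpha=0$ is that of the double obstacle potential \cite{BE}.
There, $Q$ splits into the {\em pure phases} $\{|\phi|=1\}$ and the {\em diffuse
interface} $\{|\phi|<1\}$. The passage $\alpha\searrow0$ is the {\em deep quench
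limit}.

Colli, Gilardi, Signori and Sprekels proved the well-posedness of the system in
\cite{CGSS3} and treated {\bf(P$_\alpha$)} for $\alpha>0$ in \cite{CGSS4}. Our
starting point is their paper \cite{CGSS5}, where {\bf(P$_0$)} is studied for
$d=2$ by the deep quench method (see also \cite{CFS,CGS}). It leaves three
questions open. First, the states are shown to converge with the order
$\alpha^{1/2}$, and the true order is unknown. Second, the limiting optimality
system contains no complementarity condition \cite[Rem.~4]{CGSS5}, so that its
first adjoint equation merely defines the Lagrange multiplier. Third, a given
optimal control is approximated only after the cost has been modified by a term
involving that control. The authors expect that this modification cannot be avoided
\cite[Sect.~4]{CGSS5}. Which optimal controls does the unmodified method find?

The common obstruction is the set where $1-|\phi|$ and $\xi$ are both small. We
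show that thermal memory controls this set. Equation \eqref{e3} never smooths the
datum $w_0$: up to a function in $L^2(0,T;H^2(\Omega))$, the temperature is a
nonzero multiple of $w_0$ at all times, whatever the control. In \cite{CGSS3,CGSS5},
$w_0$ is an arbitrary element of $H^1(\Omega)$, and almost every such element, in
the sense of prevalence \cite{HSY}, satisfies the roughness condition {\bf(A4)}
below. Under this condition we prove the following results.
\begin{itemize}
\item For $\alpha=0$, the set $\{1-|\phi|+|\xi|\le\eps\}$ has a measure bounded by
a power of $\eps$, uniformly for bounded controls (Theorem~\ref{Tsc}).
\item The deep quench states converge with the order $\alpha$. This order is exact
unless $\phi$ is constant in space (Theorem~\ref{Trate}).
\item Every optimal control $u$ has an adjoint state $q$ that vanishes a.e.\ in the
pure phases and solves the adjoint equation, with no multiplier, in the diffuse
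interface (Theorem~\ref{Tadj}).
\item If $q$ is unique for every optimal control, then
\begin{equation}\label{intro}
m_\alpha=m_0+\alpha\min_{u\ {\rm optimal}}E(u)+o(\alpha),\qquad
E(u)=-\int_{\{|\phi|<1\}}q\,\ln\frac{1+\phi}{1-\phi}\,,
\end{equation}
and only minimizers of $E$ can be limits of optimal controls of {\bf(P$_\alpha$)}
(Theorem~\ref{Tsel}). Some optimal controls are indeed excluded in this way
(Theorem~\ref{Tex}).
\end{itemize}
The adjoint state is unique if the control constraints are inactive. We do not
prove uniqueness for active constraints, and without it we obtain only one-sided
bounds in place of \eqref{intro}. The roughness condition cannot be omitted
(Remark~\ref{Rsmooth}).

Let us mention the closest other work. The order $\alpha^{1/2}$ also appears in
\cite{CGS}. For isothermal double obstacle systems, conditions of C-stationarity
type were derived in \cite{HW}, and strong stationarity was obtained in a
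time-discrete setting in \cite{HK}. Expansions like \eqref{intro} are usually based
on the directional differentiability of the control-to-state operator. This
property holds for parabolic obstacle problems of second order \cite{Chr,BlC}, but
not for all evolution variational inequalities \cite{BrC}, and our proof of
\eqref{intro} does not use it. Several of our tools are classical. Estimate
\eqref{caff} follows Caffarelli \cite{Caf}, and Proposition~\ref{Pprev} is in the
spirit of the theory of occupation densities \cite{GH}. That nondegeneracy in
measure improves regularization errors is known from Stefan-type problems
\cite{Noc}. Variations that preserve complementarity go back to \cite{MP}, bounds
for value functions in terms of multipliers to \cite{GD}, and selection by
first-order expansion to \cite{AB,Att}.

The paper is organized as follows. Section~2 contains the assumptions and the basic
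estimates, and Section~3 the proof of strict complementarity. Section~4 deals with
the deep quench states, Section~5 with the optimality system, and Section~6 with
the selection of optimal controls.

As for notation, we put $H:=L^2(\Omega)$, with the norm $\|\cdot\|$,
$V:=H^1(\Omega)$, and $W:=\{v\in H^2(\Omega):\dn v=0\}$. A bar denotes the mean
value over $\Omega$, and $V_0:=\{v\in V:\overline v=0\}$. The inverse of the
Neumann Laplacian $-\Delta$ on elements of zero mean is $\N$, and
$\|v\|_*:=\|\nabla\N v\|$. Functions in $L^2(Q)$ are also regarded as elements of
$\Y:=L^2(0,T;V_0^*)$. We write $({\bf1}*v)(t):=\int_0^tv$,
$({\bf1}\circledast v)(t):=\int_t^Tv$, and $T_L(s):=\max\{-L,\min\{s,L\}\}$.

\section{General assumptions and the state system}

The following conditions are in force, unless otherwise stated.
\begin{description}
\item[(A1)] $\gamma,a,b,\kappa_1,\kappa_2,\lambda$ are positive constants, and
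$F\in C^3(\erre)$ has a Lipschitz continuous derivative.
\item[(A2)] $f\in H^1(0,T;H)\cap L^\infty(Q)$, $\phi_0\in H^3(\Omega)\cap W$,
$w_0,w_1\in V$, $\max|\phi_0|<1$, and
$|\overline{\phi_0}|+\gamma^{-1}\|f\|_{L^\infty(Q)}<1$.
\item[(A3)] $\beta_1,\dots,\beta_6,\nu\ge0$, $\phi_Q,w_Q,w_Q'\in L^2(Q)$,
$\phi_\Omega,w_\Omega,w_\Omega'\in H$, and
$\beta_2\phi_\Omega$, $\beta_6w_\Omega'\in V$. The set $\Uad\subset L^2(Q)$ is
nonempty, bounded, closed and convex.
\item[(A4)] $w_0$ is {\em rough}, that is, there are $C_0>0$ and $\theta\in(0,1]$
such that
$$|\{x\in\Omega:|w_0(x)-v(x)|\le\eps\}|\le C_0\,(1+\|v\|_{H^2(\Omega)})\,\eps^\theta$$
for all $v\in H^2(\Omega)$ and $\eps>0$.
\end{description}
The hypotheses of \cite[Sect.~5]{CGSS5} imply {\bf(A1)}--{\bf(A3)}. The new
condition {\bf(A4)} is generic in the following sense.

\begin{proposition}\label{Pprev}
Let $B$ be a two-sided Brownian motion and $Y(x):=\int_0^{x_1}B(s)\,ds$. Then, for
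every $g\in V$, the function $g+Y$ is almost surely rough. Thus rough functions are
prevalent, and in particular dense, in $V$ and in $C^1(\overline\Omega)$.
\end{proposition}

\proof
Extend $g$ by zero. For $(x,y,z)\in\Omega\times[-\ell,\ell]^{2d}$, with
$\ell=2^{-n}$, put $\square v:=v(x+y+z)-v(x+y)-v(x+z)+v(x)$. Then $\square Y$ is
the Wiener integral of a kernel whose integral is $y_1z_1$ and whose support has
length at most $2\ell$. It is therefore Gaussian with variance at least
$(y_1z_1)^2/(2\ell)$. Since $\min\{1,s\}\le s^{1/2}$,
$$\mathbb P\bigl(|\square(g+Y)|\le5\ell^{7/4}\bigr)\le C\ell^{9/8}|y_1z_1|^{-1/2}.$$
Hence the set ${\cal B}_\ell$ of triples with $|\square(g+Y)|\le5\ell^{7/4}$ has an
expected measure at most $C\ell^{2d+1/8}$. Summing over $n$, we find almost surely
a constant such that $|{\cal B}_\ell|\le C\ell^{2d+1/9}$ for all $n$.

Now let $v\in H^2(\Omega)$, extended to $H^2(\erre^d)$, and
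$A:=\{x\in\Omega:|g+Y-v|\le\ell^{7/4}\}$. A grid of mesh $\ell$ splits $A$ into at
most $C\ell^{-d}$ pieces $A_i$. The set of triples for which $x$, $x+y$, $x+z$,
$x+y+z$ all belong to $A$ has measure at least
$$\sum_i\int_{\erre^d}|A_i\cap(A_i-y)|^2\,dy\ \ge\ \sum_i\frac{|A_i|^4}{(2\ell)^d}
\ \ge\ c\,\ell^{2d}|A|^4 .$$
Such a triple lies in ${\cal B}_\ell$ or satisfies $|\square v|>\ell^{7/4}$. For
fixed $y,z$, we have $\|\square v\|\le C\ell^2\|v\|_{H^2(\Omega)}$, so the second
case occurs on a set of measure at most $C\ell^{2d+1/2}\|v\|^2_{H^2(\Omega)}$. Thus
$|A|^4\le C(1+\|v\|_{H^2(\Omega)}^2)\ell^{1/9}$, which gives {\bf(A4)} with
$\theta=1/63$.
\qed

The next statement is contained in \cite[Thms.~2.2, 2.3 and 2.5]{CGSS3} and does
not require {\bf(A4)}.

\begin{theorem}\label{Twp}
For every $\alpha\in[0,1]$ and $u\in L^2(Q)$, the system \eqref{e1}--\eqref{e6} has
a weak solution with
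\begin{align}
&\phi\in H^1(0,T;V)\cap L^\infty(0,T;W),\quad \mu\in L^\infty(0,T;V),\nonumber\\
&\xi\in L^\infty(0,T;H),\quad w\in H^2(0,T;H)\cap W^{1,\infty}(0,T;V).\label{reg}
\end{align}
For fixed $\alpha$, these norms are bounded in terms of bounds for the data in
{\bf(A2)} and for $\|u\|_{L^2(Q)}$. The pair $\S_\alpha(u):=(\phi,w)$ is unique,
and $\S_\alpha$ is Lipschitz continuous from bounded subsets of $L^2(Q)$ into
$L^2(0,T;V)\times H^1(0,T;H)$.
\end{theorem}

We note some consequences. By \eqref{e1}, $|\overline\phi(t)|$ is bounded by a
constant less than $1$. Since $\phi$ is continuous, the diffuse interface is
nonempty at every time. There $\xi=0$ if $\alpha=0$, so that $\mu$ and $\xi$ are
unique as well. By compactness \cite{Sim} and uniqueness, for fixed $\alpha$,
\begin{equation}\label{wc}
u_n\to u\mbox{ weakly in }L^2(Q)\ \Longrightarrow\
\S_\alpha(u_n)\to\S_\alpha(u)\mbox{ in }C^0(\overline Q)\times C^1([0,T];H).
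\end{equation}
Therefore, the reduced cost $J_\alpha(u):=\J(\S_\alpha(u),u)$ attains its minimum
on $\Uad$.

We measure differences of states by
$$\tn{(\phi,w)}:=\|\phi\|_{C^0([0,T];V^*)\cap L^2(0,T;V)}
+\|\dt w+\lambda\phi\|_{C^0([0,T];H)\cap L^2(0,T;V)} .$$
If $w(0)=0$, this also controls $\|w\|_{H^1(0,T;V)}$.

\begin{lemma}\label{Lstab}
Let $(\hat\phi,\hat\mu,\hat\xi,\hat w)$ and
$(\tilde\phi,\tilde\mu,\tilde\xi,\tilde w)$ satisfy \eqref{reg} and
\eqref{e1}--\eqref{e5} with the same control. Let $\sigma\in L^2(Q)$ and $\eps\ge0$
be such that $(\hat\xi-\sigma)(\hat\phi-\tilde\phi)\ge-\eps^2$ a.e.\ in $Q$. Then
$$\tn{(\hat\phi-\tilde\phi,\hat w-\tilde w)}
+\|(\hat\xi-\sigma)(\hat\phi-\tilde\phi)\|_{L^1(Q)}^{1/2}
\le K_1\bigl(\|\tilde\xi-\sigma\|_\Y+\eps\bigr),$$
where $K_1$ depends only on $\Omega$, $T$ and the quantities in {\bf(A1)}.
\end{lemma}

\proof
We proceed as in \cite[Thm.~3]{CGSS5}. Let $\phi$ and $w$ denote the differences,
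so that $\overline\phi=0$. We test the differences of \eqref{e1}, of \eqref{e2},
and of the time-integrated form of \eqref{e3} by $\N\phi$, $\phi$, and
$\frac b\lambda\dt w$, respectively. This gives
\begin{align*}
&\frac12\|\phi(t)\|_*^2+\frac{b\kappa_1}{2\lambda}\|\nabla w(t)\|^2
+\int_{Q_t}\Bigl(|\nabla\phi|^2+\frac b\lambda|\dt w|^2+(\hat\xi-\sigma)\phi\Bigr)\\
&\le\int_{Q_t}(\tilde\xi-\sigma)\phi+C\int_{Q_t}|\phi|^2
+\frac{b\kappa_2}\lambda\Bigl(\int_{Q_t}|\nabla w|^2
-\iO\nabla({\bf1}*w)(t)\cdot\nabla w(t)\Bigr).
\end{align*}
Young's inequality, the bound $\|\phi\|^2\le\|\phi\|_*\|\nabla\phi\|$, and
Gronwall's lemma yield the estimates for $\phi$ and for $(\hat\xi-\sigma)\phi$.
Finally, $e:=\dt w+\lambda\phi$ vanishes at $t=0$ and is a weak solution to the
Neumann problem for
$$\dt e-\Delta(\kappa_1e+\kappa_2{\bf1}*e)
=-\lambda\Delta(\kappa_1\phi+\kappa_2{\bf1}*\phi).$$
Testing by $e$ completes the proof.
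\qed

\begin{lemma}\label{Lcost}
Let $\tilde\phi,\tilde w$ satisfy \eqref{e5} and \eqref{reg}, and let
$\|u\|_{L^2(Q)}$, $\|\tilde\phi\|_{L^\infty(0,T;V)}$,
$\|\tilde w\|_{W^{1,\infty}(0,T;V)}$ be at most $M$. Then, with $C_M$ independent
of $\alpha\in[0,1]$,
$$|J_\alpha(u)-\J((\tilde\phi,\tilde w),u)|
\le C_M\,\tn{\S_\alpha(u)-(\tilde\phi,\tilde w)} .$$
\end{lemma}

\proof
We first bound $(\phi,w)=\S_\alpha(u)$ uniformly for $\alpha>0$. We have
$|h'(\phi)|\le Ch'(\phi)(\phi-\overline\phi)+C'$. Testing \eqref{e2} by
$\phi-\overline\phi$ and by $1$ thus gives
$\|\mu\|\le C(1+\|\nabla\mu\|+\|\dt w\|)$. We use this in the energy identity
\begin{align*}
&\frac d{dt}\iO\Bigl(\frac12|\nabla\phi|^2+\alpha h(\phi)+F(\phi)+a\phi
+\frac b{2\lambda}\bigl(|\dt w|^2+\kappa_2|\nabla w|^2\bigr)\Bigr)\\
&\quad+\|\nabla\mu\|^2+\frac{b\kappa_1}\lambda\|\nabla\dt w\|^2
=\iO(f-\gamma\phi)\mu+\frac b\lambda\iO u\,\dt w .
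\end{align*}
By Gronwall's lemma, $\phi$ is bounded in $C^0([0,T];V)$ and $\dt w$ in
$C^0([0,T];H)\cap L^2(0,T;V)$. For $\alpha=0$, this follows from
Theorem~\ref{Twp}.

Now the claim is clear except for the terms with $\beta_2$ and $\beta_6$. The
increments of their arguments are $\psi:=(\phi-\tilde\phi)(T)$ and $e-\lambda\psi$,
where $\|\psi\|_*$ and $\|e\|$ are controlled by the norm on the right-hand side.
It remains to expand the squares and to observe that
$\beta_2(\tilde\phi(T)-\phi_\Omega)$ and $\beta_6(\dt\tilde w(T)-w_\Omega')$ are
bounded in $V$, while $\|\psi\|^2\le\|\nabla\psi\|\|\psi\|_*\le C\|\psi\|_*$.
\qed

\section{Strict complementarity}

\begin{theorem}\label{Tsc}
Suppose that {\bf(A1)}, {\bf(A2)} and {\bf(A4)} hold. For every $M>0$ there is
$C_M$ such that the solution for $\alpha=0$ and any control with
$\|u\|_{L^2(Q)}\le M$ satisfies
\begin{equation}\label{sc}
\bigl|\{(x,t)\in Q:\ 1-|\phi|+|\xi|\le\eps\}\bigr|\le C_M\,\eps^{\theta/9}
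\quad\mbox{for all }\eps>0.
\end{equation}
In particular, $\xi\ne0$ almost everywhere in the pure phases.
\end{theorem}

\proof
We may assume that $\eps<1$. All constants may depend on $M$.

\step{First estimate.}
We show that $\Delta\phi$ is small on most of the set $\{1-|\phi|\le\eps\}$. We fix
a time at which the bounds of Theorem~\ref{Twp} hold. Then $\phi$ is bounded in $W$
and, by \eqref{e2}, $G:=-\Delta\phi+\xi$ is bounded in $V$. At first,
\begin{equation}\label{grad}
\int_{\{1-|\phi|\le\eps\}}|\nabla\phi|^2
=-\iO(\phi-T_{1-\eps}(\phi))\Delta\phi\le C\eps .
\end{equation}
Next, let $D_i$ be a difference quotient in the direction $x_i$, let $\delta>0$,
and let $\chi\ge0$ be a Lipschitz function with compact support in $\Omega$. We
test $-\Delta D_i\phi+D_i\xi=D_iG$ by $\chi T_\delta(D_i\phi)$. Since
$D_i\xi\,T_\delta(D_i\phi)\ge0$ by monotonicity, we obtain, as the increment tends
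to zero,
$$\iO\chi|\nabla T_\delta(\partial_i\phi)|^2
\le\delta\iO\bigl(\chi|\partial_iG|+|\nabla\chi||\nabla\partial_i\phi|\bigr).$$
Choosing $\chi=({\rm dist}(\cdot,\Gamma)-\tau)^+$ and letting $\tau\searrow0$, we
arrive at
\begin{equation}\label{caff}
\int_{\{|\nabla\phi|\le\delta\}}{\rm dist}(\cdot,\Gamma)\,|\Delta\phi|^2\le C\delta .
\end{equation}
Now take $\delta=\eps^{4/9}$. At a point where $1-|\phi|\le\eps$ and
$|\Delta\phi|>\eps^{1/9}$, one of the following occurs: $|\nabla\phi|>\delta$; the
distance from $\Gamma$ is less than $\eps^{1/9}$; or $|\nabla\phi|\le\delta$ and
the integrand in \eqref{caff} exceeds $\eps^{3/9}$. Hence, by \eqref{grad} and
\eqref{caff},
\begin{equation}\label{lap}
\bigl|\{x\in\Omega:\ 1-|\phi|\le\eps,\ |\Delta\phi|>\eps^{1/9}\}\bigr|\le C\eps^{1/9}.
\end{equation}

\step{Second estimate.}
By \eqref{e1}, \eqref{e3}, \eqref{reg} and elliptic regularity, $\mu$ and
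$Z:=\kappa_1\dt w+\kappa_2w$ are bounded in $L^2(0,T;W)$. With
$\kappa:=\kappa_2/\kappa_1>0$, we have
$$w(t)=e^{-\kappa t}w_0+\frac1{\kappa_1}\int_0^te^{-\kappa(t-s)}Z(s)\,ds .$$
Thus $\dt w+\kappa e^{-\kappa t}w_0$ is bounded in $L^2(0,T;W)$. For either sign,
\eqref{e2} can therefore be written as
\begin{equation}\label{mem}
-\Delta\phi+\xi+F'(\phi)-F'(\pm1)=b\kappa e^{-\kappa t}\,(v_\pm-w_0),
\end{equation}
where $v_\pm$ is bounded in $L^2(0,T;W)$. If $1-|\phi|+|\xi|\le\eps$ and
$|\Delta\phi|\le\eps^{1/9}$, then \eqref{mem} gives $|w_0-v_\pm|\le C\eps^{1/9}$
for one of the signs. By {\bf(A4)}, at time $t$ this happens on a set of measure at
most $C(1+\|v_+(t)\|_W+\|v_-(t)\|_W)\eps^{\theta/9}$. We add \eqref{lap} and
integrate over $(0,T)$.
\qed

\section{Deep quench approximation of the states}

For $0<\alpha\le1/2$, let $g_\alpha:=T_L\circ h'$ with $L:=4\ln(1/\alpha)$,
extended continuously to $[-1,1]$. The graph of $\alpha h'$ is very close to that
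of $\partial I_{[-1,1]}+\alpha g_\alpha$. Indeed, let $|s|<1$, $|\tilde s|\le1$ and
$\sigma\in\partial I_{[-1,1]}(\tilde s)+\alpha g_\alpha(\tilde s)$. By monotonicity
and the inequality $1-|s|\le2e^{-|h'(s)|}$,
\begin{align}
(\alpha h'(s)-\sigma)(s-\tilde s)&\ge\alpha(h'(s)-g_\alpha(s))(s-\tilde s)\nonumber\\
&\ge-\alpha(|h'(s)|-L)^+(1-|s|)\ge-2\alpha^3.\label{graph}
\end{align}

For a control $u$ with double obstacle state $(\phi,\mu,\xi,w)$, we set
$$D:=\{(x,t)\in\overline Q:|\phi|<1\},\qquad k:=h'(\phi)\mbox{ in }D,\quad
k:=0\mbox{ elsewhere}.$$
On the set $\{|\xi|\le\sqrt\alpha\}$, we have
$|g_\alpha(\phi)|\le8\ln\bigl(2/(1-|\phi|+|\xi|)\bigr)$, as one checks separately
for $|\phi|<1$ and $|\phi|=1$. The same bound holds for $|k|$ in $D$. Thus
Theorem~\ref{Tsc} implies that
\begin{equation}\label{L4}
\|k\|_{L^4(Q)}+\|g_\alpha(\phi)\,{\bf1}_{\{|\xi|\le\sqrt\alpha\}}\|_{L^4(Q)}\le C_M
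\quad\mbox{if }\|u\|_{L^2(Q)}\le M.
\end{equation}

By a {\em variation} at $u$ we mean a triple $z=(\zeta,\rho,v)$ such that
$v\in L^2(Q)$, $\rho\in L^\infty(Q)$ vanishes in $D$, and
\begin{equation}\label{zeta}
\zeta\in C^\infty(\overline Q),\quad{\rm supp}\,\zeta\subset D,\quad
\dn\zeta=0,\quad\overline\zeta=0,\quad\zeta(0)=0 .
\end{equation}
Let $\omega\in H^2(0,T;H)\cap W^{1,\infty}(0,T;V)$ solve
\begin{equation}\label{omega}
\dtt\omega-\Delta(\kappa_1\dt\omega+\kappa_2\omega)+\lambda\dt\zeta=v
\end{equation}
with homogeneous Neumann and initial conditions. The {\em residual} of $z$ is
$$\R z:=\N(\dt\zeta+\gamma\zeta)-\Delta\zeta+F''(\phi)\zeta-b\dt\omega+\rho .$$
We write $\J'z$ for the derivative of $\J$ at $((\phi,w),u)$ in the direction
$((\zeta,\omega),v)$. Both $\R$ and $\J'$ are linear. The next lemma takes the
place of the differentiability of $\S_0$.

\begin{lemma}\label{Lvar}
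Let $z$ be a variation at $u$, $j\in\{0,1\}$, $\alpha_n\searrow0$, and let
$u_n\to u$ and $v_n\to v$ weakly in $L^2(Q)$. Let $\omega_n$ solve \eqref{omega}
with $v_n$ in place of $v$. Then
\begin{equation}\label{varS}
\limsup_{n\to\infty}\frac1{\alpha_n}\,
\tn{\S_{j\alpha_n}(u_n+\alpha_nv_n)-\S_0(u_n)-\alpha_n(\zeta,\omega_n)}
\le K_1\|\R z+jk\|_\Y .
\end{equation}
If, moreover, $u_n\in\Uad$ and $\nu u_n\to\nu u$ strongly in $L^2(Q)$, then
\begin{equation}\label{varJ}
\limsup_{n\to\infty}\Bigl|\frac{J_{j\alpha_n}(u_n+\alpha_nv_n)-J_0(u_n)}{\alpha_n}
-\J'z\Bigr|\le K_2\|\R z+jk\|_\Y ,
\end{equation}
where $K_2$ depends only on the data of the control problem.
\end{lemma}

\proof
Let $(\phi^n,\mu^n,\xi^n,w^n)$ be the double obstacle state for $u_n$. By
\eqref{wc}, $\phi^n\to\phi$ uniformly. Moreover, $\omega_n$ is bounded in
$H^2(0,T;H)\cap W^{1,\infty}(0,T;V)$ and converges to $\omega$ in $C^1([0,T];H)$.
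We put
$$\tilde\phi:=\phi^n+\alpha_n\zeta,\quad
\tilde\mu:=\mu^n-\alpha_n\N(\dt\zeta+\gamma\zeta),\quad
\tilde w:=w^n+\alpha_n\omega_n,$$
and define $\tilde\xi$ by \eqref{e2}. These functions satisfy
\eqref{e1}--\eqref{e5} with the control $u_n+\alpha_nv_n$, and
$\tilde\xi=\xi^n-\alpha_n(\R z-\rho)+o(\alpha_n)$ in $L^2(Q)$.

Let $\chi_n$ be the characteristic function of $\{|\xi^n|\le\sqrt{\alpha_n}\}$, and
$$\sigma:=\xi^n+\alpha_n\rho\,(1-\chi_n)+j\alpha_n\,g_{\alpha_n}(\tilde\phi)\chi_n .$$
For large $n$, we have $|\tilde\phi|<1$ and $\xi^n=0$ on ${\rm supp}\,\zeta$, while
$\tilde\phi=\phi^n$ elsewhere. Hence $\xi^n\in\partial I_{[-1,1]}(\tilde\phi)$.
Where $\chi_n=0$, adding $\alpha_n(\rho-jg_{\alpha_n}(\tilde\phi))=o(\sqrt{\alpha_n})$
does not change the sign of $\xi^n$. Therefore,
$$\sigma\in\partial I_{[-1,1]}(\tilde\phi)+j\alpha_n\,g_{\alpha_n}(\tilde\phi)
\quad\mbox{a.e. in }Q.$$
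By \eqref{graph} if $j=1$, and by monotonicity if $j=0$, Lemma~\ref{Lstab} applies
with $\eps^2=2\alpha_n^3$. Since
$$\alpha_n^{-1}(\sigma-\tilde\xi)
=\R z-\rho\chi_n+j\,g_{\alpha_n}(\tilde\phi)\chi_n+o(1),$$
the estimate \eqref{varS} follows once we know that $\rho\chi_n\to0$ and
$g_{\alpha_n}(\tilde\phi)\chi_n\to k$ in $L^2(Q)$. Both sequences are bounded in
$L^4(Q)$, by \eqref{L4}, and both converge pointwise in $D$. Outside $D$, they
vanish unless
$$1-|\phi^n|+|\xi^n|\le\|\phi^n-\phi\|_{L^\infty(Q)}+\sqrt{\alpha_n}.$$
By Theorem~\ref{Tsc}, applied to the controls $u_n$, the measure of this set tends
to zero. This proves \eqref{varS}.

As $\J$ is quadratic, the additional assumptions and \eqref{wc} give
$$\J((\tilde\phi,\tilde w),u_n+\alpha_nv_n)=J_0(u_n)+\alpha_n\J'z+o(\alpha_n).$$
For large $n$, Lemma~\ref{Lcost} applies with an $M$ that does not depend on $z$,
and \eqref{varJ} follows.
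\qed

\begin{theorem}\label{Trate}
Suppose that {\bf(A1)}--{\bf(A4)} hold, and let $\|u\|_{L^2(Q)}\le M$.
\begin{description}
\item[{\rm(i)}] For all $\alpha\in(0,1]$, we have
$\tn{\S_\alpha(u)-\S_0(u)}+|J_\alpha(u)-J_0(u)|\le C_M\,\alpha$.
\item[{\rm(ii)}] Unless the double obstacle state satisfies $\nabla\phi=0$ in $Q$,
$$\liminf_{\alpha\searrow0}\alpha^{-1}\tn{\S_\alpha(u)-\S_0(u)}>0.$$
\item[{\rm(iii)}] For all $u$ outside a Gaussian null subset of $L^2(Q)$, the
quotient $\alpha^{-1}(\S_\alpha(u)-\S_0(u))$ converges in
$L^2(0,T;V)\times H^1(0,T;H)$ as $\alpha\searrow0$.
\end{description}
\end{theorem}

\proof
(i) In view of the bounds in the proof of Lemma~\ref{Lcost}, we may assume that
$\alpha$ is so small that $\alpha L\le\sqrt\alpha$. Then
$\sigma:=\xi+\alpha g_\alpha(\phi){\bf1}_{\{|\xi|\le\sqrt\alpha\}}$ belongs to
$\partial I_{[-1,1]}(\phi)+\alpha g_\alpha(\phi)$. The claim follows from
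\eqref{graph}, \eqref{L4}, and Lemmas~\ref{Lstab} and~\ref{Lcost}.

(ii) Let $\phi_\alpha$ be the first component of $\S_\alpha(u)$, and let
$\chi\in C_c^\infty(D\cap Q)$. For small $\alpha$, we have $\sigma=\alpha h'(\phi)$
on ${\rm supp}\,\chi$, and Lemma~\ref{Lstab} gives
$$\int_{{\rm supp}\,\chi}(h'(\phi_\alpha)-h'(\phi))(\phi_\alpha-\phi)\le C\alpha.$$
Distinguishing whether $|\phi_\alpha-\phi|$ is small or not, we see that
$h'(\phi_\alpha)\to h'(\phi)$ in $L^1({\rm supp}\,\chi)$. Testing the differences
of \eqref{e1} and \eqref{e2} by $\N\partial_i\chi$ and $\partial_i\chi$, we also
find that
$$\Bigl|\iQ h'(\phi_\alpha)\,\partial_i\chi\Bigr|
\le C_\chi\,\alpha^{-1}\tn{\S_\alpha(u)-\S_0(u)} .$$
If the lower limit vanishes, then $\nabla h'(\phi)=0$ in $D$, and so
$\nabla\phi=0$ a.e.\ in $Q$.

(iii) A locally Lipschitz map between separable Hilbert spaces is G\^ateaux
differentiable outside a Gaussian null set \cite{Phe}. Let $\S_0$ be differentiable
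at $u$. We use \eqref{varS} with $j=1$, $z=(0,0,v)$, $v_n=v$, $u_n=u-\alpha_nv$.
It shows that the upper limit of the distance between the quotient and
$(0,\omega)-\S_0'(u)v$ is at most $C\|k-b\dt\omega\|_\Y$. This is arbitrarily
small, because $\dt\omega$ can be any element of $C_c^\infty(Q)$. Hence the
quotient satisfies the Cauchy criterion.
\qed

\section{First-order necessary optimality conditions}

Let $\M$ be the set of optimal controls of {\bf(P$_0$)}, and let $u\in\M$. We call
$q\in L^2(0,T;V_0)$ an {\em adjoint state} for $u$ if the weak solution
$r\in H^1(0,T;H)\cap L^\infty(0,T;V)$ to the homogeneous Neumann problem for
\begin{align}
&-\dt r-\Delta(\kappa_1r+\kappa_2{\bf1}\circledast r)-bq\nonumber\\
&\qquad=\beta_3{\bf1}\circledast(w-w_Q)+\beta_4(w(T)-w_\Omega)+\beta_5(\dt w-w_Q'),
\label{a1}\\
&r(T)=\beta_6(\dt w(T)-w_\Omega')\nonumber
\end{align}
is such that the following three conditions hold:
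\begin{align}
&q=0\quad\mbox{a.e. in }\{|\phi|=1\},\label{a2}\\
&\iQ\Bigl((\N q+\lambda r)\dt\zeta+\nabla q\cdot\nabla\zeta
+(\gamma\N q+F''(\phi)q)\zeta\Bigr)\nonumber\\
&\quad=\beta_1\iQ(\phi-\phi_Q)\zeta+\beta_2\iO(\phi(T)-\phi_\Omega)\zeta(T)
\quad\mbox{for all $\zeta$ as in \eqref{zeta}},\label{a3}\\
&\iQ(r+\nu u)(v-u)\ge0\quad\mbox{for all }v\in\Uad.\label{a4}
\end{align}
This system has a compact form. We test \eqref{a1} by $\dt\omega$ and
\eqref{omega} by $r$, and integrate by parts in time. For every variation $z$, we
obtain that
\begin{equation}\label{dual}
\J'z-\iQ q\,\R z=\iQ(r+\nu u)v-\iQ q\rho+\Lambda(\zeta),
\end{equation}
where $\Lambda(\zeta)$ is the right-hand side of \eqref{a3} minus its left-hand
side. Let ${\cal C}$ be the convex cone of variations with $v=c(v_0-u)$ for some
$c\ge0$ and $v_0\in\Uad$. Then $q$ is an adjoint state if and only if
\begin{equation}\label{adj}
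\J'z\ge\iQ q\,\R z\quad\mbox{for all }z\in{\cal C}.
\end{equation}

To construct adjoint states, we introduce
\begin{equation}\label{pi}
\pi(y):=\inf_{z\in{\cal C}}\bigl\{\J'z+K_2\|\R z+y\|_\Y\bigr\},\qquad y\in\Y .
\end{equation}
We apply \eqref{varJ} with $j=0$, $u_n=u$, $v_n=v$. As $u$ is optimal, it follows
that $\J'z+K_2\|\R z\|_\Y\ge0$ for all $z\in{\cal C}$. Hence
$|\pi(y)|\le K_2\|y\|_\Y$, and $\pi$ is sublinear. Given $y_0\in L^2(Q)$, the
Hahn--Banach theorem provides a linear minorant of $\pi$ that agrees with $\pi$ at
$y_0$. On $L^2(Q)$, it has the form $y\mapsto-\iQ qy$ with
$\|q\|_{L^2(0,T;V_0)}\le K_2$. For $z\in{\cal C}$, we then have
$\iQ q\,\R z\le\pi(-\R z)\le\J'z$, which is \eqref{adj}. Thus,
\begin{equation}\label{HB}
\mbox{for each $y_0\in L^2(Q)$, some adjoint state satisfies }\ \pi(y_0)=-\iQ q\,y_0 .
\end{equation}
Finally, we say that the constraints are {\em inactive} at $u$ if $u$ is an
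interior point of $\Uad$, or if $\Uad$ is given by \eqref{box} and
$u_{\min}<u<u_{\max}$ a.e. In this case, \eqref{a4} gives $r=-\nu u$, and
\eqref{a1} determines $q$. We have shown the following result.

\begin{theorem}\label{Tadj}
Suppose that {\bf(A1)}--{\bf(A4)} hold. Then every $u\in\M$ has an adjoint state
$q$, satisfying \eqref{a1}--\eqref{a4}, with $\|q\|_{L^2(0,T;V_0)}\le K_2$. If the
constraints are inactive at $u$, then $u$ has only one adjoint state.
\end{theorem}

\begin{remark}\rm
The functional $\Lambda$ corresponds to the multiplier $\Lambda^*$ of
\cite[Sect.~5]{CGSS5}. By \eqref{a2} and \eqref{a3}, $q$ vanishes a.e.\ in the pure
phases, and $\Lambda$ vanishes in their complement. We assert no sign condition on
null subsets of the pure phases. The sign of the memory term in \eqref{a1} differs
from that printed in \cite{CGSS5}; it is the one required for \eqref{dual}.
\end{remark}

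\section{Selection of optimal controls}

For $u\in\M$ and an adjoint state $q$, we define
$$E(u,q):=-\iQ q\,k=-\int_{\{|\phi|<1\}}q\,\ln\frac{1+\phi}{1-\phi}\,.$$
The integral converges by \eqref{L4}. If $q$ is unique, we write $E(u)$.

\begin{theorem}\label{Tsel}
Suppose that {\bf(A1)}--{\bf(A4)} hold.
\begin{description}
\item[{\rm(i)}] Every $u\in\M$ has an adjoint state $q$ with
$$\limsup_{\alpha\searrow0}\alpha^{-1}(m_\alpha-m_0)\le E(u,q).$$
\item[{\rm(ii)}] Let $\alpha_n\searrow0$, let $u_n$ be optimal for
{\bf(P$_{\alpha_n}$)}, and let $u_n\to u$ weakly in $L^2(Q)$. Then $u\in\M$, the
convergence is strong if $\nu>0$, and $u$ has an adjoint state $q$ with
$$\liminf_{n\to\infty}\alpha_n^{-1}(m_{\alpha_n}-m_0)\ge E(u,q).$$
\item[{\rm(iii)}] Assume that every $u\in\M$ has only one adjoint state, as is the
case if the constraints are inactive on $\M$. Then $E$ attains its minimum on $\M$,
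$$m_\alpha=m_0+\alpha\min_\M E+o(\alpha)\quad\mbox{as }\alpha\searrow0,$$
and every limit $u$ as in {\rm(ii)} minimizes $E$ over $\M$.
\end{description}
\end{theorem}

\proof
(i) Let $z\in{\cal C}$. For small $\alpha$, we have
$m_\alpha\le J_\alpha(u+\alpha v)$. Hence \eqref{varJ}, with $j=1$, $u_n=u$ and
$v_n=v$, bounds the upper limit by $\J'z+K_2\|\R z+k\|_\Y$. The infimum over $z$ is
$\pi(k)$, and we conclude by \eqref{HB}.

(ii) By Theorem~\ref{Trate}(i), $J_0(u_n)\to m_0$. In view of \eqref{wc}, it
follows that $u\in\M$ and $\nu\|u_n\|_{L^2(Q)}^2\to\nu\|u\|_{L^2(Q)}^2$, so that
$\nu u_n\to\nu u$ strongly. Let $z=(\zeta,\rho,c(v_0-u))\in{\cal C}$, and put
$$v_n:=-c(v_0-u_n),\qquad\hat u_n:=u_n-\alpha_nv_n .$$
For large $n$, we have $\hat u_n\in\Uad$, and thus $J_0(\hat u_n)\ge m_0$. We apply
\eqref{varJ} with $j=1$ to the controls $\hat u_n$ and the variation $-z$. This
gives
$$\liminf_{n\to\infty}\frac{m_{\alpha_n}-m_0}{\alpha_n}
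\ge\liminf_{n\to\infty}\frac{J_{\alpha_n}(u_n)-J_0(\hat u_n)}{\alpha_n}
\ge-\J'z-K_2\|\R z-k\|_\Y .$$
The supremum over $z$ is $-\pi(-k)$, which equals some $E(u,q)$ by \eqref{HB}.

(iii) By (i) and (ii), every limit $u$ satisfies $E(u)\le\inf_\M E$. Now choose
$\alpha_n$ realizing the lower limit of $\alpha^{-1}(m_\alpha-m_0)$. Since $\Uad$
is bounded, a subsequence of the corresponding optimal controls converges weakly.
By (ii), the lower limit is at least $\min_\M E$. By (i), the upper limit is at
most $\min_\M E$.
\qed

In the situation of (iii), if $E$ has only one minimizer on $\M$, then the whole
family of deep quench optimal controls converges to it, weakly in general and
strongly if $\nu>0$. We now show that the selection is effective, which confirms
the expectation expressed in \cite[Sect.~4]{CGSS5}.

\begin{theorem}\label{Tex}
Let {\bf(A1)} hold with $F(s)=c_1-c_2s^2$. Let $f=\phi_0=w_1=0$,
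$\beta_1=\beta_3=\beta_5=\nu=1$, $\beta_2=\beta_4=\beta_6=0$, and let $w_0$ be
rough and sufficiently small in $V$. Then there are targets, and constant bounds in
\eqref{box}, for which some optimal control of {\bf(P$_0$)} is not the weak limit
of optimal controls of {\bf(P$_{\alpha_n}$)} for any sequence $\alpha_n\searrow0$.
\end{theorem}

\proof
The equations \eqref{e1}--\eqref{e5} are now affine. For any of their solutions, we
put $X:=(\phi,w,\dt w,u)$, and $|X|$ denotes the norm in $L^2(Q)^4$. The
superscript $\flat$ marks the double obstacle state for the control $u^\flat:=0$.
By compactness and uniqueness, $\phi^\flat\to0$ uniformly as $w_0\to0$ in $V$. We
may thus assume that $|\phi^\flat|\le1/2$ and $\xi^\flat=0$.

\step{A family of cost functionals.}
Let $p\in C^\infty(\overline Q)$ satisfy $\dn p=0$ and $p(T)=0$. Then
\eqref{e1}--\eqref{e5} imply that
\begin{align}
\iQ p\,u&=-\iQ\dt p\,(\dt w+\lambda\phi)-\iQ\Delta p\,(\kappa_1\dt w+\kappa_2w),
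\label{i1}\\
\iQ p\,\xi&=\iQ(\N\dt p-\gamma\N p+\Delta p+2c_2p)\phi+b\iQ p\,\dt w
\quad\mbox{if }\overline p=0.\label{i2}
\end{align}
Let ${\cal T}$ be the space of all $\psi\in C_c^\infty(Q)$ with
$\overline\psi=0$ and $\int_0^T\psi\,dt=0$. For $\psi\in{\cal T}$, we set
$$\omega_\psi:=b^{-1}\,{\bf1}*\bigl(\N(\dt\psi+\gamma\psi)-\Delta\psi-2c_2\psi\bigr),$$
define $v_\psi$ by \eqref{omega} with $(\zeta,\omega)=(\psi,\omega_\psi)$, and put
$X_\psi:=(\psi,\omega_\psi,\dt\omega_\psi,v_\psi)$. Adding $X_\psi$ to a solution
of \eqref{e1}--\eqref{e5} gives another solution with the same $\xi$. Moreover,
$v_\psi$ is smooth, $\dn v_\psi=0$, and $v_\psi(T)=0$. For $\overline p=0$,
consider
\begin{equation}\label{Jpsi}
\J^\psi:=\frac12|X-X^\flat-X_\psi|^2-\iQ p\,\xi .
\end{equation}
By \eqref{i1} for $v_\psi$ and \eqref{i2} for $p$, this functional coincides on all
solutions to \eqref{e1}--\eqref{e5}, up to an additive constant, with a cost
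\eqref{cost} whose targets lie in $L^2(0,T;V)$. Its derivative along a variation is
\begin{equation}\label{Jder}
\J'z=\bigl(X-X^\flat-X_\psi,(\zeta,\omega,\dt\omega,v)\bigr)_{L^2(Q)^4}
+\iQ p\,(\R z-\rho).
\end{equation}

\step{Two optimal controls.}
Take $\psi\in{\cal T}$ with $\max\psi>2$. The double obstacle state for $v_\psi$
has $\xi\ne0$, for otherwise Lemma~\ref{Lstab} would give $\phi=\phi^\flat+\psi$.
This $\xi$ is not constant in space, since it vanishes in $D$. We can therefore
find $p=\pm(T-t)^ie(x)$, with an integer $i\ge1$ and a nonconstant Neumann
eigenfunction $e$, such that $\iQ p\,\xi>0$.

We minimize the ratio $\frac12|X-X^\flat|^2/\iQ p\,\xi$ over all double obstacle
states with $\iQ p\,\xi>0$. By \eqref{i2},
\begin{equation}\label{lin}
\Bigl|\iQ p\,\xi\Bigr|\le C|X-X^\flat| ,
\end{equation}
so minimizing sequences are bounded. Their controls stay away from $0$, because
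$\xi=0$ for small controls by \eqref{wc}. Hence the denominators stay away from
zero. By \eqref{wc} and \eqref{i2}, the minimum is attained, and it is positive.
Rescaling $p$, we may assume that it equals $1$. Then $\J^0\ge0$ for all controls
in $L^2(Q)$, with equality at $u^\flat$ and at some $u^\sharp$ with
$\xi^\sharp\ne0$.

By \eqref{lin}, there is $M$ such that $\J^\psi>0$ whenever $|X_\psi|\le1$ and
$\|u\|_{L^2(Q)}\ge M-1$. For the time being, let $\Uad$ be the closed ball of
radius $M$. Then the constraints are inactive, and the adjoint states $q^\flat$,
$q^\sharp$ for $\J^0$ are unique. By \eqref{adj} and \eqref{Jder}, $q^\flat=p$,
which is nonzero almost everywhere.

\step{Separating the values of $E$.}
By equicontinuity, there is $t_1>0$ such that $|\phi|\le1/2$ in $Q_{t_1}$ for all
$u\in\Uad$. Let $\psi\in{\cal T}$ be supported in $Q_{t_1}$, with $|\psi|\le1/4$
and $|X_\psi|\le1$. For $u\in\Uad$, the state for $u+v_\psi$ is $X+X_\psi$, with
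the same $\xi$ and the same set $D$. Hence $u^\flat+v_\psi$ and $u^\sharp+v_\psi$
minimize $\J^\psi$ over $L^2(Q)$. By \eqref{Jder}, their adjoint states are still
$q^\flat$ and $q^\sharp$. Up to a constant, the difference of their values of $E$ is
$$\Psi(\psi):=\int_{Q_{t_1}}\bigl(q^\flat h'(\phi^\flat+\psi)
-q^\sharp h'(\phi^\sharp+\psi)\bigr).$$
We claim that $\Psi$ is not constant. Otherwise, differentiating $n\ge2$ times
along rays gives
$$\int_{Q_{t_1}}\bigl(q^\flat h^{(n+1)}(\phi^\flat)
-q^\sharp h^{(n+1)}(\phi^\sharp)\bigr)\psi^n=0$$
for all $\psi\in{\cal T}$ supported in $Q_{t_1}$. We insert
$\psi=l^{-2}\dt\partial_1[\chi\,\Theta(l(x_1+t))]$, where
$\chi\in C_c^\infty(Q_{t_1})$ and $\Theta$ is periodic with
$\Theta''(s)=\cos s+\cos2s$. The mean value of $(\Theta'')^n$ is positive, so
$\psi^n$ converges weakly to a positive multiple of $\chi^n$ as $l\to\infty$. Thus
the expression in brackets vanishes a.e.\ for every $n\ge2$. This means that the
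rational functions $s\mapsto q^\flat h'''(\phi^\flat+s)$ and
$s\mapsto q^\sharp h'''(\phi^\sharp+s)$ coincide at almost every point of
$Q_{t_1}$. Comparing their poles, we get $\phi^\flat=\phi^\sharp$ in $Q_{t_1}$.

Let $t_2>t_1$ be the first time at which $\max_{\overline\Omega}|\phi^\sharp|=1$.
On $(0,t_2)$, both optimal controls satisfy $\xi=0$, $u=-r$, and the equations
\eqref{e1}--\eqref{e4}, \eqref{a1}, \eqref{a3}. For each nonconstant Neumann
eigenfunction, the Fourier coefficients of the differences of $\phi$, $w$, $\dt w$,
$q$, $r$, ${\bf1}\circledast w$ and ${\bf1}\circledast r$ therefore solve a
homogeneous linear system of ordinary differential equations with constant
coefficients. They are analytic in $t$. Since the mean values of $\phi^\flat$ and
$\phi^\sharp$ agree, we conclude that $\phi^\flat=\phi^\sharp$ in $Q_{t_2}$. This
contradicts $|\phi^\flat|\le1/2$. We can thus fix $\psi$ such that the two values
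of $E$ differ.

\step{Conclusion.}
Every minimizer of $\J^\psi$ satisfies $u=-r$. Here $r(T)=0$, and $bq$ and the
right-hand side of \eqref{a1} are bounded in $L^2(0,T;V)$, uniformly over all
minimizers. Testing \eqref{a1} by $\Delta^2r$, at the level of the eigenfunction
expansion, bounds $r$ in $L^\infty(0,T;W)\subset L^\infty(Q)$. We now replace the
ball by the set \eqref{box}, with $u_{\max}=-u_{\min}$ a constant larger than this
bound. The optimal controls and their adjoint states do not change, and the
constraints are inactive on $\M$. By Theorem~\ref{Tsel}(iii), the control with the
larger value of $E$ is not a limit of deep quench optimal controls.
\qed

\begin{remark}\label{Rsmooth}\rm
Without {\bf(A4)}, Theorems~\ref{Tsc}, \ref{Trate}(i) and \ref{Tsel} are false.
Take $d=2$ and the data of Theorem~\ref{Tex}, but with $w_0=0$, so that
$X^\flat=0$. Choose $\psi\in{\cal T}$ with $-1/2\le\psi\le1$ such that
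$O:=\{\psi=1\}$ has interior points. Then $X_\psi$ is a double obstacle state with
$\xi=0$, and strict complementarity fails in $O$.

Let $p\in C_c^\infty(Q)$ satisfy $\overline p=0$ and $p<0$ on $O$. By \eqref{wc},
$\iQ p\,\xi\le0$ for all controls near $v_\psi$, and \eqref{i2} gives
$|\iQ p\,\xi|\le C|X-X_\psi|$ for all controls. After multiplying $p$ by a small
constant, $v_\psi$ is thus the only minimizer of \eqref{Jpsi}. Let the box
\eqref{box} contain $v_\psi$. By \cite[Thm.~4 and Prop.~1]{CGSS5}, the optimal
states $\phi_\alpha$ of {\bf(P$_\alpha$)} converge uniformly to $\psi$.
Consequently,
$$\frac{m_\alpha-m_0}\alpha\ \ge\ -\iQ p\,h'(\phi_\alpha)\ \to\ +\infty
\quad\mbox{as }\alpha\searrow0 .$$
\end{remark}

\end{document}
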